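# A short proof of the iteration-complexity bounds for the inexact proximal generalized ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adona, Gonçalves and Melo introduced a proximal generalized alternating direction method of multipliers (ADMM) whose first subproblem is solved up to a relative error. For two-block convex programs with a solvable Lagrangian system, they proved a pointwise $\mathcal O(1/\rho^2)$ bound and an ergodic $\mathcal O(1/\rho)$ bound on the number of iterations needed to reach a tolerance $\rho$. We give a short, self-contained proof of both theorems for the same iterates, residues and parameters, namely error tolerances $\tau_1,\tau_2\in[0,1)$ and a relaxation factor $\alpha\in(0,2-\tau_1)$. The proof rests on two linear relations among the iterates. It needs neither the reduction to a hybrid proximal extragradient framework nor a bound on the points at which the residues are evaluated. Apart from the largest eigenvalue of the matrix defining the metric, the constants depend only on $\min\{1-\tau_2,\,2-\alpha-\tau_1\}$.

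2020 Mathematics Subject Classification: 47H05, 65K10, 90C25, 90C60.

Key words: generalized ADMM, relative error, Fejér monotonicity, pointwise complexity, ergodic complexity.

## 1 Introduction

Consider the problem

$$\min\{f(x)+g(y): Ax+By=b\},\tag{1}$$

in which $f:\mathbb R^n\to(-\infty,\infty]$ and $g:\mathbb R^p\to(-\infty,\infty]$ are proper, closed and convex, $A\in\mathbb R^{m\times n}$, $B\in\mathbb R^{m\times p}$ and $b\in\mathbb R^m$. Its Lagrangian system is

$$0\in\partial f(x)-A^*\gamma,\qquad 0\in\partial g(y)-B^*\gamma,\qquad 0=Ax+By-b,\tag{2}$$

where $^*$ denotes transposition. The ADMM [9, 10] treats (1) by minimizing the augmented Lagrangian in $x$, then in $y$, and then updating the multiplier $\gamma$. The generalized ADMM ($\mathcal G$-ADMM) of Eckstein and Bertsekas [7] inserts a relaxation factor $\alpha$ into the last two steps.

In [3], Adona, Gonçalves and Melo proposed a proximal $\mathcal G$-ADMM whose $x$-step only has to pass a relative error test with tolerances $\tau_1,\tau_2\in[0,1)$. Assuming that (2) is solvable and $0<\alpha<2-\tau_1$, they proved two main theorems. First, one of the first $\mathcal O(1/\rho^2)$ iterates solves (2) up to a residue of norm at most $\rho$ [3, Theorem 2.5]. Second, the average of $k$ iterates solves an $\varepsilon$-subdifferential relaxation of (2), with both the residue and $\varepsilon$ of order $1/k$ [3, Theorem 2.6].

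The method produces iterates $z_k$, together with points $\tilde z_k$ at which the residues are evaluated. Most of the work in [3] goes into verifying the hybrid proximal extragradient (HPE) condition

$$\|z_k-\tilde z_k\|_M^2+\eta_k\le\sigma\|z_{k-1}-\tilde z_k\|_M^2+\eta_{k-1}\tag{3}$$

in a suitable seminorm. This takes a tuned constant $\sigma<1$, a compensating sequence $\{\eta_k\}$, three auxiliary block matrices, a sign analysis of a combination of these matrices, and a separate lemma to initialize $\eta_0$. The ergodic theorem then needs a further chain of estimates to bound $\|\tilde z_k-z_0\|_M$.

This paper proves both theorems without those steps. We use two linear relations, (13) below, which express the sum of the scaled residue and $z_k-\tilde z_k$ in the $x$- and $\gamma$-blocks. Applied to one iteration, they show that $\{z_k\}$ is Fejér monotone, with no compensating sequence. Averaged over the iterations, they control the error in the ergodic bound through the inequality $4\langle a,a'\rangle\le\|a+a'\|^2$.

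**Previous related works.** The HPE method is due to Solodov and Svaiter [15]. Its complexity was established by Monteiro and Svaiter [14], whose ergodic argument compares the averages of the two sequences in norm. Condition (3) comes from [11], and it was applied to the exact $\mathcal G$-ADMM in [2]. Besides [3], the only proof we know that covers the present algorithm is that of Adona and Gonçalves [1]. It treats a larger family of methods and also proceeds through (3).

Direct arguments are available for related methods. He and Yuan [12] and Fang, He, Liu and Yuan [8] analyze the exact ADMM and $\mathcal G$-ADMM by telescoping a one-step inequality, and (15) below is an inexact inequality of that type. Its consequence $\|z_1-z^*\|_M\le\|z_0-z^*\|_M$ for solutions $z^*$ already appears in the proofs of [2, Lemma 3.2] and [3, Lemma A.2], where it serves to initialize $\eta_0$. Lu and Yang [13] give a very short proof of an ergodic gap bound for the ADMM, but its inexact version uses absolute errors and a bounded domain. Chen et al. [6] obtain ergodic $\varepsilon$-subdifferential bounds for an exact method that relaxes the whole primal-dual vector. Alves and Geremia [4] give a Fejér-type analysis of a different, under-relaxed, relative-error ADMM.

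We retain and reprove three ingredients of [3]: the residue inclusion, the use of monotonicity of $\partial g$ at consecutive iterates, and the formulas for the ergodic $\varepsilon$'s and their sum, which rest on the transportation formula (see [5]). Our contribution is to show that (3) can be bypassed, and to replace the norm estimates on $\tilde z_k$ by the one-line bound (21).

**Organization of the paper.** Section 2 recalls the algorithm and derives both theorems from one proposition. Section 3 contains final comments. The proposition is proved in Appendix A.

## 2 Inexact proximal $\mathcal G$-ADMM

For a symmetric positive semidefinite matrix $Q$, we write $\|z\|_Q^2=\langle Qz,z\rangle$. For $\varepsilon\ge0$, the set $\partial_\varepsilon f(x)$ consists of all $\phi$ such that $f(x')\ge f(x)+\langle\phi,x'-x\rangle-\varepsilon$ for every $x'$. The method of [3] is the following.

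---

**Algorithm 1** (Inexact proximal $\mathcal G$-ADMM)

**Input:** a starting point $(x_0,y_0,\gamma_0)$, scalars $\beta>0$, $\tau_1,\tau_2\in[0,1)$, $\alpha\in(0,2-\tau_1)$, and a symmetric positive semidefinite $H\in\mathbb R^{p\times p}$.

**For** $k=1,2,\ldots$:

1. Find $\tilde x_k,v_k\in\mathbb R^n$ such that, with $\tilde\gamma_k=\gamma_{k-1}-\beta(A\tilde x_k+By_{k-1}-b)$,
$$v_k\in\partial f(\tilde x_k)-A^*\tilde\gamma_k,\qquad \|\tilde x_k-x_{k-1}+\beta v_k\|^2\le\tau_1\|\tilde\gamma_k-\gamma_{k-1}\|^2+\tau_2\|\tilde x_k-x_{k-1}\|^2.\tag{4}$$

2. Let $y_k$ minimize over $y\in\mathbb R^p$ the function
$$g(y)-\langle\gamma_{k-1},By\rangle+\frac\beta2\|\alpha(A\tilde x_k+By_{k-1}-b)+B(y-y_{k-1})\|^2+\frac12\|y-y_{k-1}\|_H^2.\tag{5}$$

3. Update
$$x_k=x_{k-1}-\beta v_k,\qquad \gamma_k=\gamma_{k-1}-\beta\big[\alpha(A\tilde x_k+By_{k-1}-b)+B(y_k-y_{k-1})\big].\tag{6}$$

---

In [3], the relaxed constraint term in (5) and (6) is written in the equal form $\alpha(A\tilde x_k+By-b)+(1-\alpha)B(y-y_{k-1})$. As in that paper, the minimizers in step 2 are taken to exist. All results below concern an arbitrary sequence generated by Algorithm 1, under the following standing hypothesis.

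**Assumption 1.** The solution set $\Omega^*$ of (2) is nonempty.

For $z=(x,y,\gamma)$, set

$$M=\begin{bmatrix}\frac1\beta I&0&0\\[2pt]0&H+\frac\beta\alpha B^*B&\frac{1-\alpha}\alpha B^*\\[2pt]0&\frac{1-\alpha}\alpha B&\frac1{\alpha\beta}I\end{bmatrix},\qquad T(z)=\begin{bmatrix}\partial f(x)-A^*\gamma\\ \partial g(y)-B^*\gamma\\ Ax+By-b\end{bmatrix},\tag{7}$$

and let $\lambda_M$ be the largest eigenvalue of $M$. We will use the elementary inequality

$$4\langle a,a'\rangle\le\|a+a'\|^2.\tag{8}$$

**Remark 2.1.** i) Completing a square gives

$$\langle Mz,z\rangle=\frac1\beta\|x\|^2+\|y\|_H^2+\frac1{\alpha\beta}\|\gamma+\beta By\|^2-2\langle By,\gamma\rangle.\tag{9}$$

This is nonnegative by (8), since $\alpha<2$. Thus $M$ is positive semidefinite, and $\|Mz\|^2\le\lambda_M\|z\|_M^2$.

ii) We have $\Omega^*=T^{-1}(0)$. The operator $T$ is monotone, because it is the sum of $z\mapsto\partial f(x)\times\partial g(y)\times\{-b\}$ and a skew-symmetric linear map.

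**Definition 2.2.** We call $z$ a *$\rho$-approximate solution of (2) with residue $r$* when $r\in T(z)$ and $\|r\|\le\rho$.

Write $z_k=(x_k,y_k,\gamma_k)$, and for $k\ge1$ let

$$\tilde z_k=(\tilde x_k,y_k,\tilde\gamma_k),\qquad \Delta z_k=(\Delta x_k,\Delta y_k,\Delta\gamma_k)=z_{k-1}-z_k,\qquad r_k=M\Delta z_k.$$

The first block of $r_k$ is $v_k$ by (6), so we may write $r_k=(v_k,u_k,w_k)$. We also put

$$e_k=x_{k-1}-\tilde x_k,\qquad c_k=\gamma_{k-1}-\tilde\gamma_k,\qquad s_k=\frac{\|e_k\|^2+\|c_k\|^2}\beta,\qquad h_k=\|\Delta y_k\|_H^2.$$

In this notation, the error test in (4) and the multiplier update in (6) read

$$\|x_k-\tilde x_k\|^2\le\tau_1\|c_k\|^2+\tau_2\|e_k\|^2,\qquad \Delta\gamma_k+\beta B\Delta y_k=\alpha c_k.\tag{10}$$

Our bounds are expressed through

$$d_0=\inf_{z^*\in\Omega^*}\|z_0-z^*\|_M,\qquad \mu=\min\{1-\tau_2,\;2-\alpha-\tau_1\}\in(0,1].\tag{11}$$

The following proposition is proved in Appendix A.

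**Proposition 2.3.** *For every $k\ge1$, the following statements hold.*

*a) We have the inclusions*

$$r_k\in T(\tilde z_k),\qquad B^*\gamma_k+H\Delta y_k\in\partial g(y_k),\tag{12}$$

*and the linear relations*

$$\beta v_k+(x_k-\tilde x_k)=e_k,\qquad \beta w_k+(\gamma_k-\tilde\gamma_k)=(2-\alpha)c_k.\tag{13}$$

*b) For every $z\in\mathbb R^{n+p+m}$,*

$$\|z_k-z\|_M^2+2\langle r_k,\tilde z_k-z\rangle+\mu s_k+h_k\le\|z_{k-1}-z\|_M^2,\tag{14}$$

*and consequently*

$$\|z_k-z\|_M^2+2\sum_{i=1}^k\langle r_i,\tilde z_i-z\rangle+\sum_{i=1}^k(\mu s_i+h_i)\le\|z_0-z\|_M^2.\tag{15}$$

*c) We have $\|z_k-z_0\|_M\le2d_0$ and $\sum_{i=1}^k(\mu s_i+h_i)\le d_0^2$.*

**Remark 2.4.** Condition (3) asks that, up to $\eta_{k-1}-\eta_k$, the decrease in one step dominate a fixed fraction of $\|z_{k-1}-\tilde z_k\|_M^2$. That quantity involves $B\Delta y_k$, which the decrease $\mu s_k+h_k$ in (14) does not contain. This mismatch is what $\sigma$ and $\{\eta_k\}$ repair in [3]. The proofs below use (14) as it stands.

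We now prove Theorems 2.5 and 2.6 of [3], keeping their numbers and making the constants explicit.

**Theorem 2.5.** *Under Assumption 1, the residues $r_k=M(z_{k-1}-z_k)$ of Algorithm 1 satisfy*

$$\sum_{k=1}^\infty\|r_k\|^2\le\frac{8\lambda_Md_0^2}\mu.\tag{16}$$

*Hence, for each $\rho>0$, there is an index $i\le1+8\lambda_Md_0^2/(\mu\rho^2)$ such that $(\tilde x_i,y_i,\tilde\gamma_i)$ is a $\rho$-approximate solution of (2) with residue $r_i$.*

*Proof.* Let $k\ge2$. Monotonicity of $\partial g$, applied to the second inclusion in (12) at the indices $k-1$ and $k$, gives

$$2\langle B\Delta y_k,\Delta\gamma_k\rangle\ge2h_k-2\langle H\Delta y_{k-1},\Delta y_k\rangle\ge h_k-h_{k-1}.$$

By (10), we also have $\|\Delta x_k\|^2\le2\|e_k\|^2+2\|x_k-\tilde x_k\|^2\le4\|e_k\|^2+2\|c_k\|^2$. Therefore (9), the equality in (10) and $\alpha<2$ yield

$$\|\Delta z_k\|_M^2=\frac{\|\Delta x_k\|^2+\alpha\|c_k\|^2}\beta+h_k-2\langle B\Delta y_k,\Delta\gamma_k\rangle\le4s_k+h_{k-1}.$$

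By Proposition 2.3(c), the sum of these terms over $k\ge2$ is at most $4d_0^2/\mu$, and $\|\Delta z_1\|_M^2\le4d_0^2\le4d_0^2/\mu$. Since $\|r_k\|^2\le\lambda_M\|\Delta z_k\|_M^2$, this proves (16). Thus at most $8\lambda_Md_0^2/(\mu\rho^2)$ indices $i$ have $\|r_i\|>\rho$, and the last claim follows from $r_i\in T(\tilde z_i)$. □

For any sequence $\{\phi_i\}$, write $\phi_k^a=\frac1k\sum_{i=1}^k\phi_i$. In particular, $r_k^a=M(z_0-z_k)/k$.

**Theorem 2.6.** *Under Assumption 1, let $k\ge1$ and define, from the iterates of Algorithm 1,*

$$\varepsilon^a_{k,x}=\frac1k\sum_{i=1}^k\langle v_i+A^*\tilde\gamma_i,\tilde x_i-\tilde x_k^a\rangle,\qquad \varepsilon^a_{k,y}=\frac1k\sum_{i=1}^k\langle u_i+B^*\tilde\gamma_i,y_i-y_k^a\rangle.\tag{17}$$

*Then $\varepsilon^a_{k,x},\varepsilon^a_{k,y}\ge0$, and*

$$r_k^a\in\big(\partial_{\varepsilon^a_{k,x}}f(\tilde x_k^a)-A^*\tilde\gamma_k^a\big)\times\big(\partial_{\varepsilon^a_{k,y}}g(y_k^a)-B^*\tilde\gamma_k^a\big)\times\{A\tilde x_k^a+By_k^a-b\},\tag{18}$$

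$$\|r_k^a\|\le\frac{2\sqrt{\lambda_M}\,d_0}k,\qquad \varepsilon^a_{k,x}+\varepsilon^a_{k,y}\le\Big(2+\frac1\mu\Big)\frac{d_0^2}k.\tag{19}$$

*Proof.* By (12), $\phi_i:=v_i+A^*\tilde\gamma_i\in\partial f(\tilde x_i)$. Averaging the subgradient inequalities and using convexity, we get, for all $x$,

$$f(x)\ge\frac1k\sum_{i=1}^k\big(f(\tilde x_i)+\langle\phi_i,x-\tilde x_i\rangle\big)\ge f(\tilde x_k^a)+\langle\phi_k^a,x-\tilde x_k^a\rangle-\varepsilon^a_{k,x}.$$

The choice $x=\tilde x_k^a\in\operatorname{dom}f$ shows that $\varepsilon^a_{k,x}\ge0$, and the first block of (18) follows. The same argument applies to $g$. The third block is the average of the equalities $w_i=A\tilde x_i+By_i-b$. The first bound in (19) follows from $k\|r_k^a\|\le\sqrt{\lambda_M}\|z_0-z_k\|_M$ and Proposition 2.3(c).

To bound the $\varepsilon$'s, consider the covariance of two sequences,

$$[\phi,\psi]:=\frac1k\sum_{i=1}^k\langle\phi_i,\psi_i\rangle-\langle\phi_k^a,\psi_k^a\rangle.$$

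It is symmetric and bilinear, and it does not change when a constant is added to either sequence. Hence $[A^*\tilde\gamma,\tilde x]+[B^*\tilde\gamma,y]=[\tilde\gamma,A\tilde x+By]=[w,\tilde\gamma]$, and adding the two formulas in (17) gives

$$\varepsilon^a_{k,x}+\varepsilon^a_{k,y}=[r,\tilde z]=\frac1k\sum_{i=1}^k\langle r_i,\tilde z_i-z_k^a\rangle+\langle r_k^a,z_k^a-\tilde z_k^a\rangle.\tag{20}$$

By (15) with $z=z_k^a$, the first term on the right is at most $\|z_0-z_k^a\|_M^2/(2k)$. This is at most $2d_0^2/k$, by Proposition 2.3(c) and the triangle inequality.

In the second term, the $y$-block of $z_k^a-\tilde z_k^a$ vanishes. Average the relations (13) and apply (8) to each of the other two blocks:

$$\langle v_k^a,x_k^a-\tilde x_k^a\rangle+\langle w_k^a,\gamma_k^a-\tilde\gamma_k^a\rangle\le\frac{\|e_k^a\|^2+(2-\alpha)^2\|c_k^a\|^2}{4\beta}\le\frac1k\sum_{i=1}^ks_i\le\frac{d_0^2}{\mu k}.\tag{21}$$

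Here the second inequality uses $(2-\alpha)^2\le4$ and convexity of $\|\cdot\|^2$, and the third uses Proposition 2.3(c). Adding the two bounds completes the proof. □

**Remark 2.7.** i) Theorem 2.6 gives [3, Theorem 2.6] with $\theta=\max\{2\sqrt{\lambda_M},\,2+1/\mu\}$. The numbers (17) are the same computable quantities as in [3, (30)].

ii) The statements in [3] leave the constants unspecified. In place of our $8/\mu$ and $2+1/\mu$, the proofs there give

$$\frac{2(1+\sigma+8\xi)}{1-\sigma}\quad\text{and}\quad\frac{3(3-2\sigma)(1+4\xi)}{2(1-\sigma)},\qquad\text{where}\quad\sigma=\max\Big\{\frac{1+\alpha\tau_1}{1+\alpha(2-\alpha)},\,\tau_2\Big\}$$

and $\xi>0$ is a further constant. We have $1-\sigma\le\min\{\alpha(2-\alpha-\tau_1),\,1-\tau_2\}\le2\min\{\mu,\alpha\}$. Thus our two factors never exceed those of [3] by more than an absolute multiple. For fixed $\tau_1,\tau_2$, ours stay bounded as $\alpha\downarrow0$, while those of [3] do not. In both analyses, $\lambda_M$ and $d_0$ themselves depend on $\alpha$.

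## 3 Conclusions

The pointwise and ergodic theorems of [3] both follow from the Fejér-type inequality (14), over the whole parameter range of Algorithm 1. The pointwise bound needs one additional use of the monotonicity of $\partial g$. The ergodic bound comes from testing the summed inequality at the average of the points $z_i$, which is already known to lie within $2d_0$ of $z_0$ in the $M$-seminorm. The relations (13) then account for the difference between that average and the average of the points $\tilde z_i$.

## A Proof of Proposition 2.3

**Proof of (a).** Substituting $\Delta\gamma_k+\beta B\Delta y_k=\alpha c_k$ into the last two rows of $r_k=M\Delta z_k$, and noting that $c_k-\Delta\gamma_k=\gamma_k-\tilde\gamma_k$, we find

$$u_k=H\Delta y_k+B^*(\gamma_k-\tilde\gamma_k),\qquad w_k=\frac{c_k}\beta-B\Delta y_k=A\tilde x_k+By_k-b.\tag{22}$$

By (6), the optimality condition for (5) is $B^*\gamma_k+H\Delta y_k\in\partial g(y_k)$, that is, $u_k\in\partial g(y_k)-B^*\tilde\gamma_k$. Together with (4) and (22), this proves (12). The first relation in (13) restates $\beta v_k=x_{k-1}-x_k$. The second holds because

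$$\beta w_k+(\gamma_k-\tilde\gamma_k)=(c_k-\beta B\Delta y_k)+(c_k-\Delta\gamma_k)=(2-\alpha)c_k.\qquad\square$$

**Proof of (b).** Since $M$ is symmetric,

$$\|z_{k-1}-z\|_M^2-\|z_k-z\|_M^2-2\langle r_k,\tilde z_k-z\rangle=\langle r_k,z_{k-1}+z_k-2\tilde z_k\rangle.$$

By (13), the $x$-block of the right-hand side is

$$\langle v_k,e_k+x_k-\tilde x_k\rangle=\frac{\|e_k\|^2-\|x_k-\tilde x_k\|^2}\beta.$$

By (22) and (13), the other two blocks add up to

$$\begin{aligned}\langle u_k,\Delta y_k\rangle+\langle w_k,c_k+\gamma_k-\tilde\gamma_k\rangle&=h_k+\langle B\Delta y_k+w_k,\gamma_k-\tilde\gamma_k\rangle+\langle w_k,c_k\rangle\\&=h_k+\frac1\beta\langle c_k,\gamma_k-\tilde\gamma_k+\beta w_k\rangle=h_k+\frac{2-\alpha}\beta\|c_k\|^2.\end{aligned}$$

By the error test in (10), the total is at least

$$h_k+\frac{(1-\tau_2)\|e_k\|^2+(2-\alpha-\tau_1)\|c_k\|^2}\beta\ge h_k+\mu s_k.$$

This is (14), and summation gives (15). □

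**Proof of (c).** Let $z^*\in\Omega^*$. By (12) and the monotonicity of $T$, we have $\langle r_i,\tilde z_i-z^*\rangle\ge0$ for all $i$. So (15) with $z=z^*$ gives

$$\|z_k-z^*\|_M^2+\sum_{i=1}^k(\mu s_i+h_i)\le\|z_0-z^*\|_M^2.$$

In particular, $\|z_k-z_0\|_M\le\|z_k-z^*\|_M+\|z^*-z_0\|_M\le2\|z_0-z^*\|_M$. Taking the infimum over $z^*\in\Omega^*$ proves both claims. □

## References

[1] V. A. Adona and M. L. N. Gonçalves. An inexact version of the symmetric proximal ADMM for solving separable convex optimization. arXiv:2006.02815, 2020.

[2] V. A. Adona, M. L. N. Gonçalves, and J. G. Melo. Iteration-complexity analysis of a generalized alternating direction method of multipliers. *J. Global Optim.*, 73:331–348, 2019. Numbering follows arXiv:1705.06191.

[3] V. A. Adona, M. L. N. Gonçalves, and J. G. Melo. An inexact proximal generalized alternating direction method of multipliers. Preprint, Universidade Federal de Goiás, version of September 18, 2019.

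[4] M. M. Alves and M. Geremia. A relative-error inexact ADMM splitting algorithm for convex optimization with inertial effects. arXiv:2409.10311, 2024.

[5] R. S. Burachik, C. A. Sagastizábal, and B. F. Svaiter. $\varepsilon$-enlargements of maximal monotone operators: theory and applications. In *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, pages 25–43. Kluwer, 1999.

[6] K. Chen, D. Sun, Y. Yuan, G. Zhang, and X. Zhao. Peaceman–Rachford splitting method converges ergodically for solving convex optimization problems. arXiv:2501.07807, 2025.

[7] J. Eckstein and D. P. Bertsekas. On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators. *Math. Program.*, 55:293–318, 1992.

[8] E. X. Fang, B. He, H. Liu, and X. Yuan. Generalized alternating direction method of multipliers: new theoretical insights and applications. *Math. Program. Comput.*, 7(2):149–187, 2015.

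[9] D. Gabay and B. Mercier. A dual algorithm for the solution of nonlinear variational problems via finite element approximation. *Comput. Math. Appl.*, 2:17–40, 1976.

[10] R. Glowinski and A. Marroco. Sur l'approximation, par éléments finis d'ordre un, et la résolution, par pénalisation-dualité, d'une classe de problèmes de Dirichlet non linéaires. *RAIRO*, 9(R2):41–76, 1975.

[11] M. L. N. Gonçalves, J. G. Melo, and R. D. C. Monteiro. Extending the ergodic convergence rate of the proximal ADMM. arXiv:1611.02903, 2016.

[12] B. He and X. Yuan. On the $O(1/n)$ convergence rate of the Douglas–Rachford alternating direction method. *SIAM J. Numer. Anal.*, 50(2):700–709, 2012.

[13] H. Lu and J. Yang. On a unified and simplified proof for the ergodic convergence rates of PPM, PDHG and ADMM. arXiv:2305.02165, 2023.

[14] R. D. C. Monteiro and B. F. Svaiter. On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean. *SIAM J. Optim.*, 20(6):2755–2787, 2010.

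[15] M. V. Solodov and B. F. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Anal.*, 7(4):323–345, 1999.
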